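# Local Apprenticeship Learning: How Far from the Expert Must One Explore?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Online Apprenticeship Learning (OAL), an agent receives $N$ expert trajectories and then acts for $K$ episodes in an unknown Markov Decision Process, aiming to match the expert on every bounded cost. The regret bound of OAL grows with the whole state space, although the expert may use a tiny part of it. We ask how much of the rest has to be explored. The answer is governed by volume growth, the number of states reachable in $\ell$ steps. For environments with bounded branching, we determine the minimax regret in terms of the growth, up to logarithmic factors, for both deterministic and stochastic experts. On the infinite lattice $\mathbb Z^D$, the price of not knowing the dynamics scales as $K^{D/(D+1)}$. Under exponential growth it scales as $K/\log K$. One algorithm attains all these rates without knowing the growth. It matches occupancies optimistically and charges a toll for every step away from the demonstrations.

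## 1 Introduction

Reinforcement Learning (RL) needs a cost function, and a good one is often harder to obtain than a few demonstrations. *Behavioural Cloning* (BC) uses demonstrations by copying their actions. Suppose that a deterministic expert can occupy at most $M$ states at each of $H$ steps. Then BC loses $O(H^2M/N)$ per episode, however large the environment is (Rajaraman et al. 2020).

*Apprenticeship Learning* (AL; Abbeel and Ng 2004) matches the expert's occupancy measure instead, so it can steer back after leaving the demonstrations. With known dynamics, this lowers the loss to $O(H^{3/2}M/N)$ (Rajaraman et al. 2020). Shani, Zahavy and Mannor (2022) introduced the online problem with unknown dynamics. For $S$ states and $A$ actions, they proved the regret bound

$$\tilde O\big(\sqrt{H^4S^2AK}+K\sqrt{H^3SA/N}\big).$$

They also discuss the worry that optimism sends an apprentice to regions irrelevant to the expert, and argue that some exploration is needed nonetheless. This leaves open *how far* it must go. A driver learning a route should not have to map the country, but may have to learn the side streets.

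In this work we answer this question for state spaces that may be infinite. Let $G(\ell)$ bound the number of states reachable in $\ell$ steps, and let $R=K/(NA)$. Roughly, a gap of length $\ell$ in the demonstrations can be filled by exploration exactly when $\ell\,G(\ell)\lesssim R$. For a deterministic expert with $N\ge HM$ and $R\geq1$, this gives the following rates.

| Environment | Minimax regret, divided by the BC bound $H^2MK/N$ |
|---|---|
| Known dynamics | $H^{-1/2}$ |
| Lattice $\mathbb Z^D$ | $H^{-1/2}+R^{-1/(D+1)}$, up to logarithms |
| Exponential growth | $H^{-1/2}+1/\log R$, up to constants, for $R$ above a polylogarithm |

The familiar $\sqrt K$ exploration term is thus correct on a line. It becomes $K^{2/3}$ in the plane and $K^{3/4}$ in space.

## 2 Preliminaries

We consider Markov Decision Processes (MDPs) with a countable state space, $A\ge2$ actions and horizon $H$. The unknown model $p$ gives a next-state distribution $p(\cdot|z)$ for each $z=(h,s,a)$ with $h<H$. The initial distribution is $p(\cdot|z_0)$, for a dummy index $z_0$. Policies are Markov and may be randomized. The occupancy measure of $\pi$ is $d^\pi_h(s,a)=\Pr^{\pi,p}(s_h=s,a_h=a)$, and $\|\cdot\|_1$ sums over $h,s,a$.

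We write $\mathrm{Hel}(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$ and $L=\ln(HN(K+1)^3)$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and a tilde also hides powers of $L$.

### 2.1 Apprenticeship Learning

The agent receives $N$ independent trajectories of an expert $\pi^E$, whose occupancy measure is $d^E$. For convenience $N$ is even. The agent then plays $\pi_1,\dots,\pi_K$ and observes one trajectory of each. The AL regret of Shani et al., for costs $c_h(s,a)\in[0,1]$, is

$$\mathrm{Reg}_{AL}(K)=\max_c\sum_{k=1}^K\langle c,d^{\pi_k}-d^E\rangle=\frac12\Big\|\sum_{k=1}^K(d^{\pi_k}-d^E)\Big\|_1 .$$

The minimax regret of a class of instances is the smallest worst-case value of $\mathbb E\,\mathrm{Reg}_{AL}(K)$ that an agent can achieve on it.

### 2.2 Width and Growth

**Definition 1.** An instance has

- *width* $M$ if, at each step, the expert visits at most $M$ states with positive probability;
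- *growth* $G$, for a nondecreasing $G\ge1$, if from any state at any step $h$, at most $G(\ell)$ states are reachable at step $h+\ell$;
- *branching* $\Gamma$ if each $p(\cdot|z)$ with $z\ne z_0$ is supported on at most $\Gamma$ states.

One can always take $\Gamma=G(1)$. A *lattice MDP* has state space $\mathbb Z^D$, and its transitions move by at most 4 in each coordinate. It has $G(\ell)=(8\ell+1)^D$ and $\Gamma=9^D$. No smoothness is assumed.

Our bounds use three quantities. The first is

$$\rho_\ell=\min\Big\{1,\frac{HM}{N\ell}\Big\},$$

which bounds the probability that a new expert trajectory spends $\ell$ steps in undemonstrated states. The second is the statistical error

$$\varepsilon=\begin{cases}H\sqrt{M\rho_1/N}=\min\{H\sqrt{M/N},\,H^{3/2}M/N\}&\text{for deterministic experts},\\ H\sqrt{MA/N}&\text{for general experts}.\end{cases}$$

The third is the exploration cost

$$\Psi_G=\max_{\ell\in\{1,\dots,H\}}\min\Big\{HK\rho_\ell,\ \sqrt{H^3\cdot MG(\ell)\cdot A\cdot K\rho_\ell}\Big\}.$$

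We often use the immediate inequalities $\rho_{\ell/2}\le2\rho_\ell$ and $H/N\le H\rho_H\le\varepsilon$.

## 3 Local Apprenticeship Learning

### 3.1 Local Apprenticeship Learning Scheme

The algorithm knows $M,\Gamma,K$ and whether the expert is deterministic. It does not know $G$.

**Cloning.** Split the demonstrations into halves $\mathcal D_1,\mathcal D_2$. Let $y_h(s)$ count the visits to $s$ at step $h$ in $\mathcal D_1$. We define a *trail* $T=(T_h)$, a policy $\hat\pi$ on it, and a parameter $\beta$.

- For a deterministic expert, $T_h=\{s:y_h(s)\ge1\}$, $\hat\pi$ plays the demonstrated action, and $\beta=1$.
- For a general expert, $T_h=\{s:y_h(s)\ge16L\}$ and $\beta=L$. The policy $\hat\pi_h(\cdot|s)$ is the empirical distribution of the first $\nu_h(s)=\lceil y_h(s)/4\rceil$ actions taken at $(h,s)$ in $\mathcal D_2$. It is arbitrary if there are fewer.

Let $\Pi_T$ be the set of policies that agree with $\hat\pi$ on the trail. Along a trajectory, let $u_h=\#\{t\le h:s_t\notin T_t\}$ and $f_h=\mathbf 1\{u_h\ge1\}$. For a policy $\pi$ and a model $q$, define

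$$o^{\pi,q}_h(s,a)=\Pr\nolimits^{\pi,q}(s_h=s,a_h=a,f_h=1),\qquad U(\pi,q)=\mathbb E^{\pi,q}[u_H].$$

Let $\hat o$ be the empirical estimate of $o^{\pi^E,p}$ from $\mathcal D_2$.

**Confidence set.** Let $n_k(z)$ and $\bar p_k(\cdot|z)$ be the agent's visit counts and empirical transitions before episode $k$. Put $\Gamma_{z_0}=M$, and $\Gamma_z=\Gamma$ otherwise. A candidate model may depend on the current flag $f$. The set $\mathcal P_k$ consists of the candidates with

$$\mathrm{Hel}\big(q(\cdot|z,f),\bar p_k(\cdot|z)\big)\le\Gamma_zL/n_k(z)\qquad\text{whenever }n_k(z)\ge1 .$$

**Policy update.** We minimize the matching error plus a toll on the time spent off the trail:

$$F(\pi,q)=\|o^{\pi,q}-\hat o\|_1+\lambda\,U(\pi,q),\qquad\lambda=\frac{\varepsilon N}{\beta HM}.$$

For a deterministic expert with $N\ge HM$, the toll is $\sqrt H$ per step.

> **Algorithm 1: Local OAL**
>
> Compute $T,\hat\pi,\hat o$. For $k=1,\dots,K$:
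>
> 1. Find $(\pi_k,q_k)\in\Pi_T\times\mathcal P_k$ that minimizes $F$ to within $1/N$.
> 2. Play $\pi_k$ and update the confidence set.

Step 1 is a convex program of polynomial size, even when the state space is infinite (Appendix A.4).

### 3.2 Minimax-Optimal Local Apprenticeship Learning

Our main results are the following two bounds.

**Theorem 1.** *On every instance with width $M$, growth $G$ and branching $\Gamma$, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Reg}_{AL}(K)\le\frac12\,\mathbb E\sum_{k=1}^K\|d^{\pi_k}-d^E\|_1\lesssim K\varepsilon+\sqrt\Gamma\,L^3\,\Psi_G .$$

Call $g$ a *profile* if it is nondecreasing, $g(0)=1$, $g(1)\le2$, and $g(t+r)\le g(t)g(r)$. Examples are $(1+\ell/(2D))^D$, $2^{\sqrt\ell}$ and $2^\ell$.

**Theorem 2.** *Let $H\ge4$ and $M\ge6$. Let $N\ge M$ for deterministic experts and $N\ge MA$ for general experts. For every profile $g$ and every agent, there is an instance with width $M$, growth $4g$, branching 2 and at most $Mg(H)$ states on which*

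$$\mathbb E\,\mathrm{Reg}_{AL}(K)\gtrsim K\varepsilon+\Psi_g .$$

For bounded branching, the two bounds match up to logarithms in all of $H,M,A,N,K$ and the growth. The next two corollaries assume the parameter ranges of Theorem 2. Recall that $R=K/(NA)$.

**Corollary 1 (Lattices).** *For fixed $D\ge1$, the minimax regret over lattice MDPs with width $M$ is*

$$\tilde\Theta\Big(K\varepsilon+HK\min\Big\{1,\ \frac{HM}{N}\max\{1,R\}^{-1/(D+1)}\Big\}\Big).$$

**Corollary 2 (Exponential growth).** *For deterministic experts, width $M$, growth $4\cdot2^\ell$, branching 2 and $R\ge L^8$, the minimax regret is*

$$\asymp K\varepsilon+HK\min\Big\{1,\frac{HM}{N\log R}\Big\}.$$

We now explain the proof of Theorem 1. Fix an integer radius $r\ge1$. Let $J=\lceil\log_2r\rceil$, $\ell_j=\min\{2^j,r\}$ and $X_\ell=48L^2\,\Gamma HMA\,G(\ell)$. Appendix A proves that, for every $r$,

$$\mathbb E\sum_k\|d^{\pi_k}-d^E\|_1\lesssim\underbrace{K\varepsilon}_{\rm(i)}+\underbrace{\beta HK\rho_r}_{\rm(ii)}+\underbrace{HX_r+H\sum_{j=1}^J\sqrt{\beta K\rho_{\ell_j}X_{\ell_j}}}_{\rm(iii)}.\tag{3.1}$$

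**Term (i).** This is the error due to finitely many demonstrations. The toll is as large as it can be without increasing this term.

**Term (ii).** The toll makes the agent plan long excursions about as rarely as the expert takes them. Episodes with at least $r$ steps off the trail are charged in full.

**Term (iii).** An episode with about $\ell$ steps off the trail stays in a tube of $MG(\ell)$ states per step, and about $K\rho_\ell$ such episodes are planned. Each scale therefore costs as much as an RL problem of that size and duration.

The lower bound hides about $HM/\ell$ rarely taken detours along the expert's route. Each has about $\ell A\,g(\ell)$ exits, one of which is slightly better than the rest.

## 4 Discussion and Related Work

**The role of exploration in AL.** Abbeel and Ng (2005) showed that explicit exploration is unnecessary when demonstrations are abundant. Shani et al. argued that it matters when they are scarce. Corollary 1 gives the exchange rate between the two resources. Consider a target average regret $\alpha H$ with $\varepsilon/H\ll\alpha\ll\rho_1$. Up to logarithms, the number of episodes needed on $\mathbb Z^D$ satisfies

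$$K\,N^D\approx A\,(HM/\alpha)^{D+1}.$$

Halving the demonstrations therefore multiplies the required interaction by $2^D$.

**Comparison with tabular bounds.** With $S$ states, our proof allows $MG(\ell)$ to be replaced by $S$. This gives expected regret $\tilde O(K\varepsilon+\sqrt{\rho_1H^3\Gamma SAK})$, which saves at least $\sqrt H$ in both terms of the bound of Shani et al. For accuracy $\epsilon$, it also recovers in expectation the $H^{3/2}S/\epsilon$ demonstrations and $H^3S^2A/\epsilon^2$ episodes of MB-TAIL (Xu et al. 2023).

Optimal algorithms for adversarial MDPs (Li and Tsuchiya 2026; Zhang 2026) may sharpen the policy player of OAL, but their bounds still scale with $S$. A lattice MDP can have $MH^D$ reachable states per step. For $N\ge HM$, even a bound of $\sqrt{H^3SAK}$ would then improve on BC only after at least $NAH^D$ episodes. Theorem 1 does so after $\tilde O(NA)$ episodes.

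Some restriction on growth is necessary for this. Theorem 2 with $g(\ell)=\min\{2^\ell,S/M\}$ shows that $S$ cannot in general be replaced by $M$.

Li, Zhou and Zhang (2026) give second-order bounds in terms of the global complexity of a model class. Zhou et al. (2026) obtain fast rates for a regularized objective. Neither bound is local to the expert.

**Staying near the expert.** Penalties for leaving the data appear in SQIL (Reddy et al. 2020) and DRIL (Brantley et al. 2020). Swamy et al. (2023), Ren et al. (2024) and Wu et al. (2024) identify global exploration as the bottleneck of inverse RL, with trees as the standard example. They reduce it through resets to expert states or by training on expert data. To our knowledge, the dependence of the optimal regret on volume growth has not been studied.

**Borrowed techniques.** Cloning on one half of the data and matching the remainder on the other is the Mimic-MD idea of Rajaraman et al. (2020). The fork instance in Appendix B.1 is from Rajaraman et al. (2021). Our detours combine the tree-and-waiting construction of Domingues et al. (2021) with the bandit argument of Auer et al. (2002). Trajectory-level Hellinger bounds were used for imitation by Foster, Block and Misra (2024). The convex program follows Rosenberg and Mansour (2019). What is new is the calibrated toll, the decomposition by excursion length, and the matching lower bound at every length.

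**Limitations.** Our bounds hold in expectation, and we do not know whether the factor $\sqrt\Gamma$ is necessary. The lower bounds use time-dependent transitions, as the model of Shani et al. allows. Unlike OAL, Algorithm 1 solves an optimization problem in each episode.

## Appendix A: Analysis

The proof of Theorem 1 has three stages. Lemma 1 splits the model error by excursion length. Lemmas 2 and 3 control the comparator policy and the model error inside each tube. We then combine the three and choose the radius.

Let $\pi^\circ\in\Pi_T$ follow $\hat\pi$ on the trail and $\pi^E$ off it. Let $P_k$ and $Q_k$ be the trajectory laws of $\pi_k$ under $p$ and $q_k$. Let $\eta_{k,\ell}$ be the value of $\mathrm{Hel}$ between these laws when trajectories are stopped on arrival at the first state with $u_h=\ell$. Finally, let $I_k=\mathbf 1\{p\in\mathcal P_k\}$. All of these are determined before episode $k$.

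### A.1 Regret of Local Apprenticeship Learning

**Lemma 1 (Decomposition by excursion length).** *For every $r\ge1$,*

$$\frac1H\|o^{\pi_k,p}-o^{\pi_k,q_k}\|_1\le3Q_k(u_H\ge r)+3\eta_{k,r}+2\sum_{j=1}^J\sqrt{Q_k(u_H\ge\ell_j/2)\,\eta_{k,\ell_j}}.$$

*Proof.* Drop the index $k$. The left side is at most $\sum_{\tau:u_H\ge1}|P(\tau)-Q(\tau)|$. Split this sum into the sets $E_j=\{\ell_{j-1}\le u_H<\ell_j\}$ and the tail $\{u_H\ge r\}$.

On $E_j$ we use

$$|P-Q|\le2\sqrt Q\,|\sqrt P-\sqrt Q|+(\sqrt P-\sqrt Q)^2.$$

Trajectories in $E_j$ are not stopped at level $\ell_j$. By Cauchy–Schwarz, the first part therefore sums to at most $2\sqrt{Q(E_j)\eta_{\ell_j}}$. Also $E_j\subseteq\{u_H\ge\ell_j/2\}$. The second parts, over all $j$, sum to at most $\eta_r$.

The tail contributes at most $P(u_H\ge r)+Q(u_H\ge r)$. Summing $P\le2Q+2(\sqrt P-\sqrt Q)^2$ over the trajectories stopped at level $r$ gives $P(u_H\ge r)\le2Q(u_H\ge r)+2\eta_r$. ∎

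The next two lemmas are proved in A.2 and A.3.

**Lemma 2 (Cloning).**

$$\mathbb E\|d^{\pi^\circ}-d^E\|_1+\mathbb E\|o^{\pi^\circ,p}-\hat o\|_1\lesssim\varepsilon,\qquad\mathbb E\,U(\pi^\circ,p)\lesssim\beta HM/N.$$

**Lemma 3 (Model error in a tube).** *For every integer $\ell\ge1$, $\ \mathbb E\sum_kI_k\eta_{k,\ell}\le X_\ell$.*

*Proof of Theorem 1.* The first inequality is the triangle inequality. For the second, note that a partial trajectory that has not left the trail has the same probability under all policies in $\Pi_T$. Hence

$$d^{\pi_k}-d^{\pi^\circ}=o^{\pi_k,p}-o^{\pi^\circ,p}.\tag{A.1}$$

It follows that

$$\|d^{\pi_k}-d^E\|_1\le\|d^{\pi^\circ}-d^E\|_1+\|o^{\pi^\circ,p}-\hat o\|_1+F(\pi_k,q_k)+\|o^{\pi_k,p}-o^{\pi_k,q_k}\|_1.\tag{A.2}$$

If $I_k=1$, then $(\pi^\circ,p)$ is feasible in Step 1. By Lemma 2 and the choice of $\lambda$,

$$\mathbb E[I_kF(\pi_k,q_k)]\le\mathbb E F(\pi^\circ,p)+1/N\lesssim\varepsilon .$$

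In particular, $\mathbb E[I_kU(\pi_k,q_k)]\lesssim\varepsilon/\lambda=\beta HM/N$. Markov's inequality then gives

$$\mathbb E[I_kQ_k(u_H\ge x)]\lesssim\beta\rho_x\qquad\text{for all }x>0.\tag{A.3}$$

By Lemma 4, episodes with $I_k=0$ contribute at most $2HK/N\le2K\varepsilon$ in expectation. For the other episodes, sum (A.2) and apply Lemma 1. Cauchy–Schwarz, (A.3) and Lemma 3 give

$$\mathbb E\sum_kI_k\sqrt{Q_k(u_H\ge\ell_j/2)\,\eta_{k,\ell_j}}\lesssim\sqrt{\beta K\rho_{\ell_j}X_{\ell_j}}.$$

The two remaining terms of Lemma 1 are bounded directly by (A.3) and Lemma 3. This proves (3.1).

It remains to choose $r$. Let $\Phi=\max_{\ell\le H}\min\{K\rho_\ell,\sqrt{K\rho_\ell X_\ell}\}$, so that $H\Phi\le7L\sqrt\Gamma\,\Psi_G$.

Suppose first that $X_1>K\rho_1$, so that $\Phi\ge K\rho_1$. At each step, both measures on the right of (A.1) have mass $\Pr^{\pi^\circ,p}(f_h=1)\le\min\{1,U(\pi^\circ,p)\}$. Lemma 2 then bounds the left side of (3.1) by $O(K\varepsilon+\beta HK\rho_1)$, which suffices.

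Otherwise, let $r$ be the largest $\ell\le H$ with $X_\ell\le K\rho_\ell$. By monotonicity, $X_\ell\le\sqrt{K\rho_\ell X_\ell}\le\Phi$ for all $\ell\le r$. If $r<H$, then $K\rho_r\le2K\rho_{r+1}\le2\Phi$. If $r=H$, then $HK\rho_r\le K\varepsilon$, which bounds term (ii) when $\beta=1$.

For $r=H$ and general $\beta$, we remove term (ii) altogether. No transition is taken after step $H$, so stopping at level $H$ omits at most the last action, which has the same conditional law under $P_k$ and $Q_k$. Thus $\eta_{k,H}=\mathrm{Hel}(P_k,Q_k)$. The tail $\{u_H=H\}$ in Lemma 1 can then be treated like the sets $E_j$. This replaces term (ii) by $H\sqrt{\beta K\rho_HX_H}\le\sqrt\beta H\Phi$.

Since $J\le2L$ and $\beta\le L$, in all cases the total is $O(K\varepsilon+L^2H\Phi)$. ∎

### A.2 Cloning

*Proof of Lemma 2.* Write $d_h(s)$ for the expert's state distribution and $o^E=o^{\pi^E,p}$.

**Deterministic experts.** Here $\pi^\circ=\pi^E$, and

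$$\mathbb E\,U(\pi^E,p)=\sum_{h,s}d_h(s)(1-d_h(s))^{N/2}\le\frac{2HM}{eN}.$$

Given $\mathcal D_1$, each coordinate of $\hat o$ is unbiased, with variance at most $2o^E_h(s,a)/N$. Each $o^E_h$ has at most $M$ nonzero coordinates, and mass at most $\min\{1,U(\pi^E,p)\}$. Cauchy–Schwarz and Jensen give $\mathbb E\|o^E-\hat o\|_1\le H\sqrt{2M\rho_1/N}$.

**General experts.** The same computation with $MA$ coordinates gives $\mathbb E\|o^E-\hat o\|_1\le H\sqrt{2MA/N}$.

Generate $\mathcal D_2$ by giving each $(h,s)$ an independent i.i.d. list of actions from $\pi^E_h(\cdot|s)$, used in order. Let $\tilde\pi$ be the empirical distribution of the first $\nu_h(s)$ entries on the trail, and let it equal $\pi^E$ elsewhere. By Lemma 5, $\tilde\pi=\pi^\circ$ outside an event of probability at most $\rho_H$. This event, and the failure of (C.1) for $\mathcal D_1$, each change the expectations in the lemma by $O(H\rho_H)$. That is within both claimed bounds.

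We may therefore fix $\mathcal D_1$ satisfying (C.1), and study $\tilde\pi$ with no conditioning on the lists. By Lemma 5,

$$\nu_h(s)\ge\max\{4,Nd_h(s)/12\}\ \text{ on the trail},\qquad d_h(s)\le48L/N\ \text{ off it}.\tag{A.4}$$

Let $\kappa=48/N$. Let $\mathcal E$ be an event of the form $\{s_t=s,f_t=f\}$ or $\{s_t=s,f_t=f,a_t=a\}$. We claim that

$$\mathbb E\Pr\nolimits^{\tilde\pi}(\mathcal E)=\Pr\nolimits^{\pi^E}(\mathcal E),\qquad\mathrm{Var}\big(\Pr\nolimits^{\tilde\pi}(\mathcal E)\big)\le\kappa\Pr\nolimits^{\pi^E}(\mathcal E).\tag{A.5}$$

We use induction in time order, with states preceding actions. Let $\tilde d_h(s,f)$ and $d_h(s,f)$ be the laws of $(s_h,f_h)$ under $\tilde\pi$ and $\pi^E$. Let $W_h(s,f,a)$ be the probability of $\mathcal E$ when the expert takes over after $(s,f,a)$ at step $h$. The value difference identity reads

$$\Pr\nolimits^{\tilde\pi}(\mathcal E)-\Pr\nolimits^{\pi^E}(\mathcal E)=\sum_h\sum_{s\in T_h}\Big\langle\tilde\pi_h(\cdot|s)-\pi^E_h(\cdot|s),\ \sum_f\tilde d_h(s,f)W_h(s,f,\cdot)\Big\rangle .$$

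The sum is over $h<t$ for events of the first form and over $h\le t$ for the second. Given the lists of earlier steps, the terms of step $h$ are independent and centered. So the mean is zero, and the variance is at most

$$\sum_h\sum_{s\in T_h}\sum_f\frac{2\,\mathbb E[\tilde d_h(s,f)^2]}{\nu_h(s)}\,\mathrm{Var}_{a\sim\pi^E_h(\cdot|s)}W_h(s,f,a).$$

By induction, $\mathbb E[\tilde d_h(s,f)^2]\le d_h(s,f)(d_h(s)+\kappa)$. By (A.4), $2(d_h(s)+\kappa)/\nu_h(s)\le\kappa$. Hence the variance is at most $\kappa\sum_{h,s,f}d_h(s,f)\mathrm{Var}_aW_h(s,f,a)$. By the law of total variance, this last sum is at most the variance of $\mathbf 1_{\mathcal E}$ under the expert. This proves (A.5).

At each step, at most $2MA$ triples $(s,f,a)$ have positive probability under the expert. By (A.5) and Cauchy–Schwarz, both $\mathbb E\|d^{\tilde\pi}-d^E\|_1$ and $\mathbb E\|o^{\tilde\pi,p}-o^E\|_1$ are at most $H\sqrt{2MA\kappa}\lesssim\varepsilon$. Finally, (A.5) and (A.4) give $\mathbb E\,U(\tilde\pi,p)=U(\pi^E,p)\le48LHM/N$. ∎

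### A.3 Model Learning

*Proof of Lemma 3.* Let $\mathcal S^E_h\supseteq T_h$ be the expert's support at step $h$, and let $h'=\max\{1,h-\ell\}$. We claim that, under $p$, any state $s_h$ reached with $u_h<\ell$ is reachable from $\mathcal S^E_{h'}$.

If $h'=1$, this holds because $s_1\in\mathcal S^E_1$. Otherwise, some $t\in[h',h]$ has $s_t\in T_t\subseteq\mathcal S^E_t$, and every state of $\mathcal S^E_t$ is reachable from $\mathcal S^E_{h'}$.

There are at most $MG(\ell)$ such states at each step. Before it is stopped, a trajectory under $p$ therefore uses only indices from a fixed set $Z$ with

$$\sum_{z\in Z}\Gamma_z\le M+(H-1)MG(\ell)A\Gamma\le\Gamma HMA\,G(\ell).$$

When $I_k=1$, the triangle inequality for $\sqrt{\mathrm{Hel}}$ gives

$$\mathrm{Hel}\big(p(\cdot|z),q_k(\cdot|z,f)\big)\le\min\{2,\,4\Gamma_zL/n_k(z)\}.$$

Actions have the same conditional law under $P_k$ and $Q_k$. By Lemma 6,

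$$\mathbb E\sum_kI_k\eta_{k,\ell}\le8\,\mathbb E\sum_{z\in Z}\ \sum_{k:\text{ episode }k\text{ visits }z}\min\Big\{2,\frac{4\Gamma_zL}{n_k(z)}\Big\}.$$

Each inner sum is at most $2+4\Gamma_zL(1+\ln K)\le6\Gamma_zL^2$. ∎

### A.4 Computing the Update

Use as variables the initial distribution and the flows $x(z,f,s')$, the probabilities of visiting $z$ with flag $f$ and moving to $s'$. Write $x(z,f)=\sum_{s'}x(z,f,s')$. Flow conservation and agreement with $\hat\pi$ are linear constraints, and $F$ is convex. The confidence constraints take the convex form

$$\sum_{s'}\sqrt{x(z,f,s')\,x(z,f)\,\bar p_k(s'|z)}\ge\Big(1-\frac{\Gamma_zL}{2n_k(z)}\Big)x(z,f).$$

States seen neither in the demonstrations nor by the agent lie off the trail. They have unconstrained transitions and no mass under $\hat o$ or $\bar p_k$. Merging them into one state preserves feasibility and the value of $F$, so $H(N+K)+1$ states suffice.

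Normalizing a solution gives $(\pi_k,q_k)$. The policy is Markov, because it is fixed on the trail and the flag equals 1 off it.

## Appendix B: Lower Bounds

We prove the two terms of Theorem 2 on separate families, and then use the family with the larger bound.

Two of the constructions have $m=\lfloor M/6\rfloor$ disjoint *lanes*. Each lane has a *road* state and two absorbing states, *good* and *bad*. An episode starts on the road of a uniformly random lane. In these three states actions have no effect, and the expert plays action 1.

### B.1 The Statistical Term

In both families below the model is fixed, so interaction reveals nothing about the expert. Both have growth at most 4, branching at most 2, and at most $M$ states.

**Deterministic experts.** Let $b=\min\{\lfloor H/2\rfloor,\lfloor N/M\rfloor\}$. Each lane has a *fork* at each of the steps $2,\dots,b+1$, entered from the road with unconditional probability $\theta=1/(2N)$. This is possible because $mb\theta\le1$. At a fork, action 1 leads to good and all other actions lead to bad. The expert's action at each fork is fixed in advance to 1 or 2 by an independent fair coin.

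Let $Y$ be the number of forks of a given lane that no demonstration visits. Then $\mathbb EY\ge b/2$, so $\mathbb E\sqrt Y\ge\mathbb EY/\sqrt b\ge\sqrt b/2$.

Consider any of the at least $H/4$ steps $h\ge b+2$. Given the demonstrations, the expert's mass on this lane's bad state is a known number plus $\theta\,\mathrm{Bin}(Y,1/2)$. It is conditionally independent of the agent's average mass there. By symmetry of the binomial and Khintchine's inequality, the two masses differ by at least $\theta\sqrt{Y/8}$ in expectation. Summing over lanes and steps,

$$\mathbb E\,\mathrm{Reg}_{AL}(K)\gtrsim KHm\sqrt b/N\asymp K\varepsilon .$$

**General experts.** Take $M$ equally likely absorbing states and $A'=\lfloor A/2\rfloor$ disjoint pairs of actions. At each $(h,s)$, the expert picks a pair uniformly and plays its first member with probability $1/2\pm\Delta$, where $\Delta=\frac18\sqrt{MA'/N}$. The $HMA'$ signs are independent and uniform.

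Flipping one sign changes the law of the demonstrations by at most $16\Delta^2N/(MA')=1/4$ in KL divergence, and so by less than $1/2$ in total variation. It changes the corresponding coordinate of $d^E$ by $2\Delta/(MA')$. By Le Cam's two-point bound, the agent's average occupancy has expected error at least $\Delta/(2MA')$ in that coordinate. Summing over coordinates gives $\mathbb E\,\mathrm{Reg}_{AL}(K)\ge KH\Delta/4\asymp K\varepsilon$.

### B.2 The Exploration Term

For $\ell>H/4$, the $\ell$-th term of $\Psi_g$ is at most $4HK\rho_H\le4K\varepsilon$, which B.1 covers. So fix $\ell\le H/4$, and set

$$b=\lfloor H/(4\ell)\rfloor,\qquad n=mb\asymp HM/\ell,\qquad\theta=\min\{1/n,\,1/(2N)\}.$$

**Construction.** Each lane has $b$ *detours*. The $i$-th occupies steps $2+2\ell(i-1),\dots,1+2\ell i$, and is entered from the road with unconditional probability $\theta$.

During the first $\ell$ steps of a detour, the agent descends a tree with $w(t)=2^{\lfloor\log_2g(t)\rfloor}$ nodes at depth $t$. Each node at depth $t$ has $w(t+1)/w(t)\in\{1,2\}$ children, and the action selects the child. During the last $\ell$ steps, the agent sits at a leaf. There action 1 waits and every other action exits, except that in the final step all actions exit. An *exit* is specified by a leaf, a step and an action, so each detour has

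$$B=w(\ell)\big(\ell(A-1)+1\big)\ge\max\{2,\ \ell A\,g(\ell)/4\}$$

exits. Each exit leads to bad with probability $1/2$ and to good otherwise. The exception is one *secret* exit per detour, which leads to bad with probability $1/2-\Delta$, where

$$\Delta=\tfrac18\min\{1,\sqrt{B/(K\theta)}\}.$$

The secrets are independent and uniform. The expert deterministically takes the secret exit.

**Width and growth.** The expert occupies at most four states per lane at each step, and the branching is 2. Reusing state names across steps, there are at most $m(3+g(\ell))\le Mg(H)$ states.

In $r$ steps from the road, one can reach the road, good, bad, and one level of depth less than $r$ in one detour. These are at most $3+g(r)$ states. From a node of depth $t$, one can reach at most $2+g(t+r)/w(t)\le2+2g(r)$ states. So the growth is at most $4g$.

**Regret.** Put cost 1 on the bad states at steps $h\ge2+2\ell b$, and cost 0 elsewhere. There are at least $H/4$ such steps. The expert is optimal for this cost, and each use of a non-secret exit loses at least $H\Delta/4$.

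Fix one detour and the secrets of all the others. With probability at least $1-N\theta\ge1/2$, no demonstration enters this detour. Condition on that event. The demonstrations are then independent of its secret.

Let $\mathbb P_j$ be the law of the demonstrations and the interaction when the secret is $j$. Let $\mathbb P_0$ be the law when all exits of this detour are fair. Let $\phi_{k,j}$ be the probability that $\pi_k$ takes exit $j$, given that it enters the detour. This depends only on $\pi_k$, and $\sum_j\phi_{k,j}=1$. The chain rule for KL divergence gives

$$\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le4\Delta^2\,\theta\sum_{k,j}\mathbb E_0\phi_{k,j}=4\Delta^2K\theta .$$

By Pinsker's and Jensen's inequalities, for every $k$,

$$\frac1B\sum_j\mathbb E_j\phi_{k,j}\le\frac1B+\sqrt{\frac{2\Delta^2K\theta}B}\le\frac34 .$$

Summing over episodes and detours, the regret averaged over the secrets is at least

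$$nK\theta\cdot\frac12\cdot\frac14\cdot\frac{H\Delta}4=\frac H{256}\min\big\{Kn\theta,\ \sqrt{Kn\theta\cdot nB}\big\}.$$

Since $n\theta\gtrsim\rho_\ell$ and $nB\gtrsim HMA\,g(\ell)$, this is at least a constant times the $\ell$-th term of $\Psi_g$. Choosing the best $\ell$ completes the proof of Theorem 2. ∎

### B.3 Proofs of the Corollaries

The $\ell$-th term of $\Psi_G$ can be written as

$$HK\min\Big\{\rho_\ell,\ \sqrt{\rho_\ell\,\frac{HM}N\,\frac{G(\ell)}R}\Big\}.\tag{B.1}$$

It equals $HK\rho_\ell$ whenever $\ell G(\ell)\ge R$.

*Proof of Corollary 1.* Constants in this proof may depend on $D$. We first place the hard instances in the lattice. Represent a state by a position $x\in\mathbb Z^D$ and a mode $e\in\{0,1,2,3\}$, standing for road, detour (or fork), good and bad. Identify it with the point $(4x_1+e,x_2,\dots,x_D)$. Give the lanes origins that are far apart, and let unused states stay in place. The instances of B.1 use only the origins.

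In B.2, replace the tree as follows. For each coordinate in turn, during $\lfloor\ell/D\rfloor$ steps, action 2 increments that coordinate and the other actions do nothing. The rest of the first $\ell$ steps are idle. This yields $(\lfloor\ell/D\rfloor+1)^D\ge(\ell/D)^D$ end positions, which serve as the leaves.

An exit changes only the mode. Afterwards, every positive coordinate relative to the lane's origin decreases by one per step. The return ends before the exits of the next detour open, so the expert occupies at most six states per lane. All moves have length at most 4. Charging the cost by mode, the regret argument is unchanged, with $B\gtrsim A\ell^{D+1}$.

Together with Theorem 1, this shows that the minimax regret is $\tilde\Theta(K\varepsilon+\Psi_G)$ with $G(\ell)=\ell^D$. To evaluate it, let $\ell^*=\max\{1,R\}^{1/(D+1)}$.

For $\ell\ge\ell^*$, (B.1) is at most $HK\rho_{\ell^*}$. For $\ell<\ell^*$, the square root in (B.1) is at most $\frac{HM}N\sqrt{\ell^{D-1}/R}\le\frac{HM}{N\ell^*}$, so the same bound holds. Conversely, $\ell=\lceil\ell^*\rceil$ gives at least $HK\rho_{\ell^*}/2$, provided that it is at most $H$. If it exceeds $H$, then $HK\rho_{\ell^*}\le K\varepsilon$. Hence $K\varepsilon+\Psi_G\asymp K\varepsilon+HK\rho_{\ell^*}$. ∎

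*Proof of Corollary 2.* For the lower bound, use Theorem 2 with $g(\ell)=2^\ell$, and take $\ell=\lceil\log_2R\rceil$ in (B.1). If $\ell>H$, then $HK\rho_\ell\le K\varepsilon$.

For the upper bound, use (3.1) with $\beta=1$ and $r=\lceil\frac14\log_2R\rceil$. Since $L^2\le R^{1/4}$ and $2^r\le2R^{1/4}$, we have $X_r\lesssim K\frac{HM}NR^{-1/2}$. Term (iii) is therefore

$$\lesssim HK\frac{HM}N\,rR^{-1/4}\lesssim HK\frac{HM}{Nr}.$$

Term (ii) obeys the same bound, and the regret never exceeds $HK$. ∎

## Appendix C: Failure Events

**Lemma 4.** *For every $k$, $\Pr(p\notin\mathcal P_k)\le1/N$.*

*Proof.* Give each $z$ an i.i.d. list of successors, used in order. By the method of types (Cover and Thomas 2006, Theorem 11.2.1), the empirical law $\bar p$ of the first $n$ entries satisfies

$$\Pr\big(\mathrm{KL}(\bar p\,\|\,p(\cdot|z))>x\big)\le(n+1)^{\Gamma_z}e^{-nx}.$$

Since $\mathrm{Hel}\le\mathrm{KL}$, the list violates the confidence constraint for some $n\le K$ with probability at most $K(K+1)e^{-L}$. Whether $z$ is ever visited is independent of its own list, and at most $HK$ indices are visited. The failure probability is therefore at most $HK^2(K+1)e^{-L}\le1/N$. ∎

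**Lemma 5.** *Let $y=y_h(s)$, let $y'$ be the corresponding count in $\mathcal D_2$, and let $x=Nd_h(s)/2$. With probability at least $1-\rho_H$, for all $(h,s)$,*

$$y,\,y'\in\big[\tfrac34x-2L,\ \tfrac54x+3L\big].\tag{C.1}$$

*For the trail of a general expert, the bounds on $y$ imply (A.4). Together with the bounds on $y'$, they imply $y'\ge\nu_h(s)$ on the trail.*

*Proof.* By Bernstein's inequality and $\sqrt{2xL}\le x/4+2L$, each of the four bounds fails with probability at most $e^{-L}$. A union bound over the expert's support gives $4HMe^{-L}\le M/N$.

If $y<16L$, then $x\le24L$, so $d_h(s)\le48L/N$. If $y\ge16L$, then $0.65y\le x\le1.5y$. In that case $\nu_h(s)\ge y/4\ge\max\{4,x/6\}$, and $y'\ge\frac34x-\frac18y\ge y/4$. As $y'$ is an integer, $y'\ge\nu_h(s)$. ∎

## Appendix D: Useful Lemmas

The following chain rule is known in several forms, going back to Jayram (2009). We include a proof.

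**Lemma 6 (Hellinger chain rule).** *Let $P,Q$ be the laws of two sequences of bounded length over a countable alphabet, stopped by the same rule. For a non-terminal prefix $x$, let $\delta_x=\mathrm{Hel}(P(\cdot|x),Q(\cdot|x))$ compare the laws of the next symbol. Then*

$$\mathrm{Hel}(P,Q)\le8\sum_xP(x)\,\delta_x .$$

*Proof.* We have $\sqrt{P(x)Q(x)}-\sum_v\sqrt{P(xv)Q(xv)}=\frac12\sqrt{P(x)Q(x)}\,\delta_x$. Telescoping gives

$$\mathrm{Hel}(P,Q)=\sum_x\sqrt{P(x)Q(x)}\,\delta_x .$$

Let $\mathcal Y$ be the set of minimal prefixes with $Q(x)>9P(x)$. Let $\Sigma$ be the part of the sum over prefixes with no initial segment in $\mathcal Y$. Then $\Sigma\le3\sum_xP(x)\delta_x$.

By the same identity, $\Sigma$ is the value of $\mathrm{Hel}$ between the two processes when they are also stopped at $\mathcal Y$. Therefore

$$\Sigma\ge\sum_{x\in\mathcal Y}\big(\sqrt{Q(x)}-\sqrt{P(x)}\big)^2\ge\frac43\sum_{x\in\mathcal Y}\sqrt{P(x)Q(x)}.$$

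The rest of the sum telescopes to at most $2\sum_{x\in\mathcal Y}\sqrt{P(x)Q(x)}\le\frac32\Sigma$. Hence $\mathrm{Hel}(P,Q)\le\frac52\Sigma\le8\sum_xP(x)\delta_x$. ∎
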